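\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Learning with Subcube Sum Queries:\\
Polynomially Many at Depth Two,\\ Exponentially Many at Depth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A sum query returns the number of ones of an unknown Boolean function on a subcube.
Voronenko showed that $O(n^2)$ such queries identify a read-once function in the basis
$\{\land,\vee,\neg\}$. We prove that, with no limit on computation, $O(ns^2)$ sum queries
identify an arbitrary DNF with $s$ terms. In contrast, formulas of depth three need
$2^{n^{\Omega(1)}}$ queries, even if each variable occurs at most three times.
Decision trees and disjoint DNFs can be identified in deterministic polynomial time, the
output being a linear combination of conjunctions. For general DNFs polynomial time is
impossible unless all problems in $W[1]$ have randomized fixed-parameter algorithms.
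\end{abstract}

\newpage

In an exact learning problem one has to identify a function from a known set by asking
queries, each of which may depend on the earlier answers. Values at points are of little
help here: exponentially many are needed already for a conjunction of literals. The usual
remedy is the equivalence query \cite{ANG}, which supplies a counterexample to a hypothesis.

A.\,A.~Voronenko \cite{VOR} proposed to let a query address a subcube instead. The answer is
the parity of the function's values on the subcube (type $\oplus$), a bit telling whether
the function is constant there (type $\neq$), or the number of its ones there (type
$\Sigma$, a {\it sum query}). On a single point each type returns the value of the function.
He proved that $O(n^2)$ sum queries identify a read-once function in the basis
$B_0=\{\land,\vee,\neg\}$, whereas at least $1.5^n$ queries of type $\oplus$ are needed even
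for conjunctions.

The purpose of \cite{VOR} was to find where polynomial complexity turns into exponential
complexity. Later papers did this for read-once functions in wider bases, with queries of
type $\oplus$ \cite{VC} and of type $\neq$ \cite{CV,CH}. In this paper we do it for sum
queries and drop the read-once restriction. In terms of formula depth the answer is sharp:
the border lies between two and three.

We identify a subcube $C$ with its characteristic function, which is a (possibly empty)
conjunction of literals. For real functions $u,v$ on $\{0,1\}^n$ put
$$
\langle u,v\rangle=\sum_x u(x)v(x),\qquad u[C]=\langle u,C\rangle .
$$
Thus a sum query to $f$ returns $f[C]$. Let $L_\Sigma(M)$ be the least worst-case number of
sum queries that identifies a function from a set $M$. In \cite{VOR} this number is denoted
by $L_\Sigma[Diag](M)$.

The {\it weight} $w(u)$ is the minimum of $\sum_C|c_C|$ over all representations
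$u=\sum_C c_C\,C$ with real coefficients. The {\it threshold weight} $W(f)$ of a Boolean
function $f$ is the minimum of $w(p)$ over all $p$ such that $(2f(x)-1)\,p(x)\ge1$ for every
$x$. A DNF is {\it disjoint} if no point satisfies two of its terms. A disjoint DNF with $s$
terms and a decision tree with $s$ leaves both have weight at most $s$. A {\it formula of
depth three} is here a conjunction of DNFs.

The best bounds for sum queries that we can extract from earlier work come from Chow's
theorem \cite{CHOW,BRU}: the sign of a polynomial of degree $d$ is determined by its sums
over the subcubes with at most $d$ fixed coordinates. This gives $n^{O(\log s)}$ queries
for decision trees with $s$ leaves \cite{BLU} and $n^{O(n^{1/3}\log s)}$ queries for DNFs
with $s$ terms \cite{KS}. Decision trees are known to be exactly learnable in polynomial
time from point queries when their depth is logarithmic \cite{KM}, and from point and
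equivalence queries in general \cite{BSH,BBB}.

Two examples show what a polynomial bound has to rely on. First, the queries must count.

{\bf Example 1.} Let $f=x_1x_2\vee\dots\vee x_{2m-1}x_{2m}$, and let $f_a$ be obtained from
$f$ by adding a point $a$ that has exactly one $1$ in each pair. A query of type $\neq$ on
$C$ separates $f$ from $f_a$ only if $a\in C$ and either $f$ vanishes on $C$ or $a$ is its
only zero there. A subcube containing two such points $a$ also contains a one of $f$. Hence
a query separates $f$ from at most one $f_a$, and DNFs with $m+1$ terms need $2^m$ queries
of this type.

Second, the function must be two-valued. A short representation by conjunctions is not
enough.

{\bf Example 2.} The function $\prod_{i\in I}(1-2x_i)\prod_{i\notin I}x_i^{\sigma_i}$,
where $|I|=k$ and $x_i^{\sigma_i}$ is a literal, takes the values $0,\pm1$ and has a
decision tree with at most $n+2^k$ leaves. For random $I$ and $\sigma$, its sum over a given
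subcube with $r$ fixed coordinates is nonzero with probability
$\binom rk\binom nk^{-1}2^{k-r}\le2^k\binom nk^{-1}$. For $k=\lfloor\log_2n\rfloor$ it
therefore takes $n^{\Omega(\log n)}$ sum queries to tell all these functions from zero.

We prove four theorems. The first two concern the number of queries, with no limit on
computation.

{\bf Theorem 1.} {\it If $M$ is a set of Boolean functions of threshold weight at most $W$,
then
$$
L_\Sigma(M)\le\big\lceil(3W+1)\ln|M|\,\big\rceil .
$$
In particular, $O(ns^2)$ sum queries identify a DNF with at most $s$ terms or a CNF with at
most $s$ clauses. For every fixed $m$, $O(ns^{m+1})$ sum queries identify any Boolean
combination of $m$ such DNFs.}

{\bf Theorem 2.} {\it Let $M_n$ be the set of functions of $n$ variables expressed by
formulas of depth three in which each variable occurs at most three times. There is a
constant $\delta>0$ such that for all large $n$
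$$
L_\Sigma(M_n)\ge2^{n^\delta}.
$$
The bound also holds for randomized algorithms with success probability $2/3$.}

The other two theorems concern running time.

{\bf Theorem 3.} {\it There is a deterministic algorithm which, given $n$ and sum queries to
an arbitrary Boolean function $f$, outputs $f$ as an integer linear combination of
conjunctions in time polynomial in $n$ and $w(f)$. In particular, decision trees with $s$
leaves and disjoint DNFs with $s$ terms are identified in time polynomial in $n$ and $s$.}

{\bf Theorem 4.} {\it Suppose that an algorithm, given $n$, $s$ and sum queries to a DNF
with at most $s$ terms, runs in time polynomial in $n$ and $s$ and identifies the function
with probability at least $2/3$, in any output format. Then every problem in $W[1]$ has a
randomized fixed-parameter algorithm.}

The conclusion of Theorem 4 would mean that cliques of size $k$ in graphs on $N$ vertices
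can be detected in randomized time $F(k)N^{O(1)}$ for some computable $F$. This is generally
believed to be false.

We will use two published results. The first is Barrington's theorem \cite{BAR}. A {\it word}
of length $L$ over a group $G$ is a sequence $b_1(y),\dots,b_L(y)$ of $G$-valued functions,
each of which depends on at most one of the Boolean variables $y$.

{\bf Statement 1.} {\it Let $A(y)$ be computed by a formula of depth $d$ in the basis $B_0$
with gates of fan-in at most two. Then there is a word of length at most $4^d$ over the
symmetric group $S_5$ whose product is the identity iff $A(y)=1$.}

The second is the hardness of the nearest codeword problem \cite[Theorem 5.1]{BBE}. Here
${\rm dist}$ is the Hamming distance.

{\bf Statement 2.} {\it For every constant $\lambda\ge1$ the following problem with
parameter $k$ is $W[1]$-hard. Given a basis of a linear space $R\subseteq\mathbb F_2^N$, a
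vector $a\in\mathbb F_2^N$ and an integer $k\ge1$, distinguish ${\rm dist}(a,R)\le k$ from
${\rm dist}(a,R)>\lambda k$.}

The next three lemmas serve the lower bounds. Call a real function $u$ {\it $k$-balanced} if
$u[C]=0$ for every subcube $C$ with at most $k$ fixed coordinates. Such a function is
orthogonal to every function of at most $k$ variables.

Define $\pi\colon\{0,1\}^{2N}\to\{0,1\}^N$ by $\pi(z)_i=z_{2i-1}\oplus z_{2i}$. The letter
$Q$ will denote a subcube that fixes exactly one variable in each pair $z_{2i-1},z_{2i}$.
A random $Q$ is uniform among these $4^N$ subcubes. Note that $\pi$ maps every $Q$
bijectively onto $\{0,1\}^N$. For Boolean functions $D\not\equiv0$ and $g$ on $\{0,1\}^N$
put
\begin{equation}\label{hq}
h(z)=D(\pi(z))\land g(\pi(z)),\qquad
h_Q(z)=D(\pi(z))\land\big(g(\pi(z))\oplus Q(z)\big).
\end{equation}
A query $C$ {\it detects} $Q$ if $h[C]\ne h_Q[C]$. Part (b) of the following lemma develops
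the count behind the bound $1.5^n$ in \cite{VOR}.

{\bf Lemma 1.} {\it (a) Suppose an algorithm identifies each of the functions $h$, $h_Q$
with probability at least $2/3$. Then for every $Q$ its run on $h$ contains a query
detecting $Q$ with probability at least $1/3$.

(b) If $D\cdot(2g-1)$ is $k$-balanced, then any fixed query detects a random $Q$ with
probability at most $(2/3)^k$.}

{\bf Proof.} Put $u=D\cdot(2g-1)$. Then $h(z)-h_Q(z)=Q(z)\,u(\pi(z))$, so $h\ne h_Q$.

(a) Run the algorithm on $h$ and on $h_Q$ with the same random bits. With probability at
least $1/3$ both outputs are correct. In that case the runs differ, and they first differ in
the answer to a query that detects $Q$.

(b) Both $C$ and $Q$ are products of $N$ subcubes of $\{0,1\}^2$, and each factor of $Q$ has
two points. Let $\xi_i$ be $0$, $3/2$ or $1$ when the $i$-th factor of $C$ contains none,
one or both of these points, respectively. The expectation of $\xi_i$ is $1$, $1$ or $3/4$
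when $C$ fixes zero, one or two variables of the $i$-th pair. The $\xi_i$ are independent,
so ${\bf E}\prod_i\xi_i\le1$.

If $C$ detects $Q$, then $\pi(C\cap Q)$ is a nonempty subcube on which $u$ has a nonzero
sum. This subcube has more than $k$ fixed coordinates, and they are exactly those with
$\xi_i=3/2$. Hence $\prod_i\xi_i>(3/2)^k$, and Markov's inequality applies.\hfill$\Box$

{\bf Example 3.} Let $D\equiv1$, let $g$ be the parity function, and put $n=2N$. Then
$2g-1$ is $(N-1)$-balanced and $h_Q=z_1\oplus\dots\oplus z_n\oplus Q$. So formulas in the
basis $B_2=\{\land,\vee,\oplus,\neg\}$ that read each variable at most twice need
$2^{\Omega(n)}$ sum queries.

Parity is not available in small formulas of bounded depth, so we will need a complicated
domain $D$. Auxiliary variables turn the description of such a domain into a CNF, but the
learner can query these variables too. The next lemma chooses them so that a few of them
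reveal only a few of the original variables. The aim is that of private circuits \cite{ISW}.
The construction is a two-dimensional form of Kilian's randomization of group products
\cite{KIL}, and for $G=\mathbb Z_2$ it gives parity constraints of Tseitin's type \cite{TSE}.

{\bf Lemma 2.} {\it Fix a finite group $G$. Take $r$ words of length at most $L$ over $G$,
and let $A(y)=1$ iff all their products equal the identity. Then one can construct in
polynomial time a Boolean function $D(y,v)$ with $O(rL^2)$ new variables $v$, which is a
conjunction of $O(rL^2)$ constraints on $O(1)$ variables each and has the following
properties.

(a) For some $K>0$ and all $y$, there are exactly $K\cdot A(y)$ vectors $v$ with $D(y,v)=1$.

(b) If $A(y)u(y)$ is $4k$-balanced, then $D(y,v)u(y)$ is $k$-balanced.

(c) If $G=\mathbb Z_2$, then the constraints are linear equations over $\mathbb F_2$.}

{\bf Proof.} Pad the words with identities to a common length $4l$, where $l\ge2$. For each
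word take a separate square grid with vertex set $\{0,\dots,l\}^2$. Orient its $4l$ boundary
edges cyclically, starting from the origin, and label them $b_1(y),\dots,b_{4l}(y)$. Orient
each remaining edge arbitrarily and give it a label in $G$ encoded by
$\lceil\log_2|G|\rceil$ new variables. An edge traversed backwards contributes the inverse
of its label. The constraints say that every code is valid and that the product around every
unit square is the identity. This gives (c) and the size bounds.

The square constraints hold iff the product along a path depends only on its ends.
Equivalently, there is a {\it potential} $\varphi$ on the vertices, with values in $G$, such
that every edge from $a$ to $b$ has the label $\varphi(a)^{-1}\varphi(b)$. The potential is
unique if we make it the identity at the origin of each grid. So there is no solution when
$A(y)=0$. When $A(y)=1$, the potentials of the boundary vertices are determined by $y$ and
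those of the inner vertices are arbitrary. This proves (a). It also shows that in a
uniformly random solution $v$ the inner potentials are uniform and independent.

To prove (b), let a subcube $C$ fix $k_1$ of the variables $y$ and $k_2$ of the variables
$v$, where $k_1+k_2\le k$. Mark the edges whose codes contain a fixed variable of $v$. There
are at most $k_2$ of them. Take $y$ with $A(y)=1$ and a uniformly random solution $v$. The
connected components of the marked edges are vertex-disjoint, so their labels are
independent.

Consider a component with $e$ edges. If it has no boundary vertex, the distribution of its
labels does not depend on $y$. Otherwise choose a boundary vertex $a$ in it. The labels are
determined by the elements $\varphi(a)^{-1}\varphi(b)$, where $b$ runs over the component.
For inner $b$ these elements are uniform and independent. A boundary vertex $b$ is at
distance at most $e$ from $a$ in the grid, and hence at distance at most $2e$ along the
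boundary. Indeed, the two distances coincide for vertices on the same side or on adjacent
sides, while for opposite sides the first is at least $l$ and the second is at most $2l$.
So for all boundary $b$ these elements are determined by the labels of the at most $4e$
boundary edges nearest to $a$.

Consequently, when $A(y)=1$, the probability that $v$ agrees with $C$ equals $\rho(y)$ for
some function $\rho$ of at most $4k_2$ variables. Let $C'$ be the part of the conjunction
$C$ that concerns $y$. Then
$$
(Du)[C]=K\sum_yA(y)u(y)\,C'(y)\rho(y)=0,
$$
because $C'\rho$ depends on at most $k_1+4k_2\le4k$ variables.\hfill$\Box$

The polynomial argument in the next lemma is that of Minsky and Papert \cite{MP}. Its
reading in terms of indistinguishable distributions is explained in \cite{BIVW}. We need a
version in which the distributions are uniform on an easily recognized set.

{\bf Lemma 3.} {\it Let $m\ge2$, $t=4m^2$ and $g=\bigwedge_{i=1}^m\bigvee_{j=1}^ty_{ij}$.
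There is a function $A\not\equiv0$ of the $y_{ij}$ and $m^{O(1)}$ further variables,
computed by a formula of fan-in two and depth $O(\log m)$, such that $A\cdot(2g-1)$ is
$(m-1)$-balanced.}

{\bf Proof.} A {\it seed} consists of a vector $\alpha\in\{0,1\}^{2m}$ and permutations
$\tau_1,\dots,\tau_m$ of $\{1,\dots,t\}$, written as $0$--$1$ matrices. Let $|\alpha|$ be
the number of ones in $\alpha$. The seed prescribes
$$
y_{ij}=1\iff\tau_i(j)\le(|\alpha|-2i+1)^2 .
$$
Represent each bit of the seed as the sum modulo $2$ of its own $m$ new variables, called
{\it shares}. The function $A$ says that the decoded matrices are permutation matrices and
that the $y_{ij}$ have the prescribed values. It is computed by a circuit of constant depth
and polynomial size whose gates are symmetric functions. Symmetric functions have formulas
of logarithmic depth, and therefore so does $A$.

A uniformly random one of $A$ is obtained by choosing a uniform seed and sharing its bits
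uniformly. Given $|\alpha|=q$, the rows of $(y_{ij})$ are independent, and row $i$ is
uniform among the vectors with $\omega_i=(q-2i+1)^2<t$ ones. Some row is zero iff $q$ is
odd. Thus $2g-1=(-1)^q$.

Let $C$ fix at most $m-1$ variables. The shares it fixes are uniform and independent of the
seed. If $C$ prescribes $a$ ones and $b$ zeros in row $i$, then this row agrees with $C$
with probability
$$
\frac{(\omega_i)_a\,(t-\omega_i)_b}{(t)_{a+b}},\qquad\text{where }(x)_a=x(x-1)\cdots(x-a+1).
$$
This is a polynomial in $q$ of degree $2(a+b)$. So the probability of $C$ given
$|\alpha|=q$ is a polynomial $P(q)$ of degree at most $2m-2$. The sum of $A\cdot(2g-1)$ over
$C$ is proportional to
$$
\sum_{q=0}^{2m}(-1)^q\binom{2m}{q}P(q),
$$
which is a finite difference of order $2m$ and hence vanishes.\hfill$\Box$

The last lemma keeps the expressions short in the algorithm of Theorem~3. It uses integer
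forms of the Shannon and Davio expansions, chosen separately at each node as in
pseudo-Kronecker expressions \cite{SAS}.

{\bf Lemma 4.} {\it Let an integer-valued function $u$ on $\{0,1\}^n$ be given as a rational
linear combination of conjunctions. Then one can rewrite it as a combination of at most
$w(u)^4$ conjunctions with integer coefficients of absolute value at most $w(u)$. This takes
deterministic time polynomial in $n$, $w(u)$ and the length of the input.}

{\bf Proof.} Let $u_0,u_1$ be the subfunctions for $x_1=0$ and $x_1=1$, and let
$u_2=u_1-u_0$. Define a positive definite quadratic form by $\Phi(u)=u^2$ for $n=0$ and
$$
\Phi(u)=\tfrac12\big(\Phi(u_0)+\Phi(u_1)+\Phi(u_2)\big)
$$
for $n\ge1$. The corresponding scalar product of two conjunctions is a product over the
variables. A variable $x$ contributes $1$ if its factors in the two conjunctions, each one
of $1,x,\overline x$, are equal. It contributes $-1/2$ if they are $x$ and $\overline x$,
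and $1/2$ otherwise. So $\Phi$ is computable in polynomial time from any representation.
Also $\Phi(C)=1$ for every conjunction, and the triangle inequality gives
$\Phi(u)\le w(u)^2$.

We have three expansions:
$$
u=\overline x_1u_0+x_1u_1=u_0+x_1u_2=u_1-\overline x_1u_2 .
$$
Use the one that omits the $u_j$ with the largest $\Phi(u_j)$. Expand the two remaining
functions recursively, discarding those with $\Phi=0$. If $a\le b\le c$ are the three values
$\Phi(u_j)$, then
$$
a^2+b^2\le(b+a/2)^2\le\big((a+b+c)/2\big)^2=\Phi(u)^2 .
$$
By induction, the resulting coefficients are integers whose fourth powers sum to at most
$\Phi(u)^2\le w(u)^4$. This proves both bounds.

Every nonzero function in the recursion contributes a term, so the recursion tree has at
most $(n+1)w(u)^4$ such nodes. A representation of $u_j$ is obtained from that of $u$ by
deleting the first factors and multiplying the coefficients by $0$ or $\pm1$. Hence the time
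is polynomial.\hfill$\Box$

{\bf Proof of Theorem 1.} We combine the method of most popular answers \cite{MOS,HEG} with
an averaged form of Chow's argument \cite{CHOW}. Put $\varepsilon=1/(3W+1)$. Since $W\ge1$,
we have $\varepsilon\le1/4$. It suffices to show that for every $V\subseteq M$ with
$|V|\ge2$ there is a query to which each answer is given by at most $(1-\varepsilon)|V|$
functions of $V$. Indeed, asking such a query for the current set of candidates leaves a
single candidate after at most $\lceil\varepsilon^{-1}\ln|M|\rceil$ steps.

Suppose there is no such query, and let $f$ be uniform in $V$. Then every subcube $C$ has an
answer $a(C)$ with $\Pr\{f[C]\ne a(C)\}<\varepsilon$. These answers at single points define
a Boolean function $H$, which need not belong to $M$. Split a subcube $C$ into halves
$C_0,C_1$. Since $3\varepsilon<1$, some $f\in V$ gives the popular answer to all three
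queries, so $a(C)=a(C_0)+a(C_1)$. By induction on the dimension, $a(C)=H[C]$ for all $C$.

Put $d_f=(H-f)/\sum_x|H(x)-f(x)|$ if $f\ne H$, and $d_f=0$ otherwise. Let
$\psi={\bf E}\,d_f$. Every $d_f$ is nonnegative where $H=1$ and nonpositive where $H=0$.
So nothing cancels in the average, and
$$
(2H-1)\,\psi\ge0,\qquad\sum_x|\psi(x)|=\Pr\{f\ne H\}\ge\tfrac12 .
$$
Since $|d_f[C]|\le1$, we also have
\begin{equation}\label{small}
|\psi[C]|\le\Pr\{f[C]\ne H[C]\}<\varepsilon\qquad\text{for every }C .
\end{equation}

For each $f\in V$ choose $p_f$ with $w(p_f)\le W$ and $(2f-1)p_f\ge1$, and let
$P={\bf E}\,p_f$. Then $w(P)\le W$, so (\ref{small}) gives
$\langle\psi,P\rangle<W\varepsilon$. On the other hand, at every point $x$ we have
$|p_f(x)|\le W$ and $\Pr\{f(x)\ne H(x)\}<\varepsilon$. Therefore
$$
(2H(x)-1)P(x)\ge(1-\varepsilon)-W\varepsilon=2W\varepsilon .
$$
It follows that $\langle\psi,P\rangle\ge2W\varepsilon\sum_x|\psi(x)|\ge W\varepsilon$,
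a contradiction.

For a DNF $C_1\vee\dots\vee C_s$ take $p=2(C_1+\dots+C_s)-1$, which has weight at most
$2s+1$. At most $(3^n+1)^s$ functions have a DNF with at most $s$ terms. This gives
$O(ns^2)$ queries, and negation gives the same bound for CNFs.

Finally, let $f=F(f_1,\dots,f_m)$, where each $f_i$ is such a DNF, and let $\nu_i(x)$ be the
number of terms of $f_i$ satisfied by $x$. For $I\subseteq\{1,\dots,m\}$ let $F(I)$ be the
value of $F$ on the characteristic vector of $I$. Put
$$
p=2\sum_I(2F(I)-1)\,(3m)^{|I|}\prod_{i\in I}\nu_i .
$$
At a point $x$ only the subsets of $I_0=\{i:f_i(x)=1\}$ contribute. The proper subsets
together contribute, in absolute value, at most $(1+\frac1{3m})^m-1<\frac12$ times as much
as $I_0$. So $(2f-1)p\ge1$ and $W(f)\le2(1+3ms)^m$. The logarithm of the number of these
functions is $O(ns)$ for fixed $m$.\hfill$\Box$

{\bf Proof of Theorem 2.} Take $A$ and $g$ from Lemma 3. By Statement 1, $A$ is defined by a
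word of length $m^{O(1)}$ over $S_5$. Lemma 2 turns this word into a function $D\not\equiv0$
such that $D\cdot(2g-1)$ is $\frac{m-1}4$-balanced. Define $h$ and $h_Q$ by (\ref{hq}).
Suppose an algorithm identifies each of them with probability at least $2/3$ and asks at
most $T$ queries. Choose $Q$ at random, independently of the run on $h$. The two parts of
Lemma 1 give
\begin{equation}\label{low}
T\cdot(2/3)^{(m-1)/4}\ge1/3 .
\end{equation}

We now write these functions in depth three. The function $D(\pi(z))$ is a conjunction of
$m^{O(1)}$ constraints on $O(1)$ variables, so it has a CNF of size $m^{O(1)}$. Next,
$g(\pi(z))=G_1\land\dots\land G_m$, where each $G_i$ is a disjunction of $t$ parities of two
variables and hence a DNF with $2t$ terms. This settles $h$. On $Q$ every coordinate of
$\pi(z)$ equals a literal, so $\neg g(\pi(z))$ coincides on $Q$ with a DNF $G_Q$ that has
$m$ terms. Checking the cases $Q(z)=0$ and $Q(z)=1$, we get
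$$
h_Q=D(\pi(z))\land(G_1\vee Q)\land\dots\land(G_m\vee Q)\land(\neg Q\vee G_Q).
$$
Here $Q$ is a conjunction of literals and $\neg Q$ is a disjunction of literals. So this is
a conjunction of DNFs of total size $m^{O(1)}$.

It remains to limit the occurrences. Let $r=m^{O(1)}$ bound the number of occurrences of a
variable in all these formulas. Give each variable $z$ copies $z^{(1)},\dots,z^{(r)}$ and
use a different copy for each occurrence. Add the clauses $\neg z^{(j)}\vee z^{(j+1)}$, with
indices taken modulo $r$. The depth is still three, and every variable now occurs at most
three times.

The new function vanishes unless all copies of each variable agree, and otherwise it equals
the old one. A query that gives different values to two copies of a variable has answer $0$.
Any other query has the same answer as the corresponding query to the old function. Adding
unessential variables only multiplies answers by known powers of two. So for some constant
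$c$ inequality (\ref{low}) holds for $M_n$ whenever $n\ge m^c$. Take
$m=\lfloor n^{1/c}\rfloor$ and any positive $\delta<1/c$.\hfill$\Box$

{\bf Proof of Theorem 3.} Put $w=w(f)$. For $\sigma\in\{0,1\}^i$ let $f_\sigma$ be the
subfunction obtained by substituting $\sigma$ for $x_1,\dots,x_i$. Clearly
$w(f_\sigma)\le w$. As in the learning of multiplicity automata \cite{BBB}, for each $i<n$
we keep a list $\mathcal F_i$ of linearly independent subfunctions $f_\sigma$ with
$\sigma\in\{0,1\}^i$. The lists are initially empty, and their members are stored in the
form given by Lemma 4.

Sum queries decide whether $f_\sigma$ lies in the span of $\mathcal F_i$. For a stored
function $b=\sum c_C\,C$ we obtain $\langle f_\sigma,b\rangle=\sum c_Cf_\sigma[C]$ with at
most $w^4$ queries. The scalar products of the stored functions are computed without
queries. This gives the orthogonal projection $v$ of $f_\sigma$ on the span. Since
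$f_\sigma$ is Boolean, $\langle f_\sigma,f_\sigma\rangle$ is its number of ones and costs
one query. Finally, $f_\sigma=v$ iff $\langle f_\sigma,f_\sigma\rangle=\langle v,v\rangle$.

The following procedure returns $f_\sigma$ for $\sigma\in\{0,1\}^i$. We call it on the empty
vector.
\begin{enumerate}
\item If $i=n$, ask for the value at $\sigma$ and return it.
\item Compute $v$. If $f_\sigma=v$, apply Lemma 4 to $v$ and return the result.
\item Otherwise find $f_{\sigma0}$ and $f_{\sigma1}$ recursively. Apply Lemma 4 to
$\overline x_{i+1}f_{\sigma0}+x_{i+1}f_{\sigma1}$, append the result to $\mathcal F_i$ and
return it.
\end{enumerate}
The output is correct by induction. The recursive calls in step 3 change only lists with
larger indices, so $\mathcal F_i$ stays linearly independent.

By Lemma 4, $f$ is a combination of at most $w^4$ conjunctions. Delete the literals of
$x_1,\dots,x_i$ from them. The resulting conjunctions span all $f_\sigma$ with
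$\sigma\in\{0,1\}^i$, so $|\mathcal F_i|\le w^4$. Hence step 3 is executed at most $nw^4$
times, and there are at most $2nw^4+1$ calls. Each call asks at most $w^8+1$ queries and
solves one linear system of order at most $w^4$ with integer entries between $0$ and $2^n$.
It then applies Lemma 4 to an input of polynomial length. So the time is polynomial, and the
algorithm does not need to know $w$.\hfill$\Box$

{\bf Proof of Theorem 4.} We solve the problem of Statement 2 for a constant $\lambda$ chosen
below. This problem was used earlier, with a different reduction, for learning decision
trees from random examples \cite{KST}.

Replace $R$ and $a$ by direct sums of $r=\lceil\log_2(N+1)/k\rceil$ copies, and replace $k$
by $k'=rk$. The distance is also multiplied by $r$. The new length is at most
$k'2^{k'}\le4^{k'}$, and $k'\le k+\log_2(N+1)$. So we may assume that $N\le4^k$, and it is
enough to decide the problem in randomized time $2^{O(k)}$.

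Let $A(y)=1$ iff $y$ is orthogonal to $R$ over $\mathbb F_2$, and let
$g(y)=\bigoplus_ia_iy_i$. The function $A$ is defined by at most $N$ words of length at most
$N$ over $\mathbb Z_2$. Construct $D$ by Lemma 2 and $h$, $h_Q$ by (\ref{hq}). Here
$D\not\equiv0$ because $A(0)=1$. The functions $h$, $h_Q$ have $n=O(N^3)$ variables. The sum
$h[C]$ is the number of solutions of a linear system over $\mathbb F_2$, and $h[C]-h_Q[C]$
is a difference of two such numbers. So we can answer sum queries to $\neg h$, and decide
whether a query detects $Q$, in time polynomial in $n$.

{\it Case 1: ${\rm dist}(a,R)\le k$.} Choose $a^*\in a+R$ with at most $k$ ones. Replacing
$a$ by $a^*$ does not change $g$ where $D=1$, so it does not change $h$ or $h_Q$. After the
replacement $g(\pi(z))$ depends on at most $2k$ variables. Then $g(\pi(z))$ and
$g(\pi(z))\oplus Q(z)$ have decision trees with at most $4^k(n+1)$ leaves, and hence CNFs
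with at most that many clauses. So $\neg h$ and all $\neg h_Q$ have DNFs with at most $s$
terms, for an explicit bound $s=2^{O(k)}$. On these functions the learning algorithm makes
at most $T=2^{ck}$ steps, where the constant $c$ does not depend on $\lambda$.

{\it Case 2: ${\rm dist}(a,R)>\lambda k$.} Let $I$ be a set of at most $\lambda k$
coordinates. The vector $a$ lies outside the span of $R$ and the unit vectors $e_i$,
$i\in I$. So there is $y^0$ that vanishes on $I$ and satisfies $A(y^0)=g(y^0)=1$. Translation
by $y^0$ preserves every subcube with fixed coordinates $I$ and changes the sign of
$A\cdot(2g-1)$. Thus this function is $\lambda k$-balanced. By Lemma 2, $D\cdot(2g-1)$ is
$\lambda k/4$-balanced.

Now run the learning algorithm on $\neg h$ with parameters $n$ and $s$, and stop it after
$T$ steps. Choose a random $Q$ and accept iff one of the queries detects it. By Lemma 1 we
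accept with probability at least $1/3$ in Case 1 and at most $2^{ck}(2/3)^{\lambda k/4}$ in
Case 2. Fix $\lambda$ so large that the latter number is at most $1/6$ for all $k\ge1$.
A constant number of repetitions then separates the two cases with bounded error, in time
$2^{O(k)}$.\hfill$\Box$

The table collects the bounds for sum queries. The two entries in its second row come from
different algorithms.

\begin{center}
\small
\begin{tabular}{|p{4.6cm}|c|p{4.6cm}|}
\hline
Class & Queries & Time \\\hline
read-once in $B_0$ & $O(n^2)$ \cite{VOR} & \\\hline
decision trees and disjoint DNFs of size $s$ & $O(ns^2)$ & polynomial \\\hline
DNFs and CNFs of size $s$ & $O(ns^2)$ & not polynomial, unless $W[1]$ has randomized
fixed-parameter algorithms \\\hline
depth three, read-thrice in $B_0$ & $2^{n^{\Omega(1)}}$ & \\\hline
read-twice in $B_2$ & $2^{\Omega(n)}$ & \\\hline
\end{tabular}
\end{center}

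The following questions remain open.
\begin{enumerate}
\item Do polynomially many sum queries identify read-twice formulas in $B_0$?
\item How many sum queries do DNFs with $s$ terms need? For $2\le s\le2^{n/2}$, counting the
functions with exactly $s$ ones gives the lower bound $\Omega(ns/\log s)$.
\item Do polynomially many sum queries, in $n$ and $s$, identify thresholds of $s$
conjunctions with unrestricted coefficients?
\end{enumerate}

\end{document}
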